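\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\title{Optimal Rates of Zero-Order and First-Order Federated Learning with Two Scalars per Round over Unknown Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Learning (FL) can run over a fading channel without channel state information (CSI), using two scalar channel uses per round. Existing zero-order and first-order methods of this kind have a nonconvex rate of $O(1/\sqrt K)$ after $K$ rounds. In this paper, two methods are given that use the same resources per round and reach the rate $O(1/\sqrt{NK}+(\log K/K)^{2/3})$ with $N$ heterogeneous devices, which may be asynchronous. The sample losses need not be smooth. For Rayleigh fading and a model size $d$ that is at least logarithmic in $N$ and in the inverse accuracy, a converse is proved against all interactive protocols. At moderate or high signal-to-noise ratio, the two results determine the optimal number of rounds up to logarithmic factors, jointly in the accuracy, $d$ and $N$. They show where the speedup in $N$ stops, and that function values are as useful as gradients in large networks.
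\end{abstract}

\section{Introduction}
In Federated Learning (FL) \cite{McMahan}, devices train a common model while keeping their data local. Over a wireless network the uplink limits the speed of training, since many devices share it and each holds a long gradient vector. Over-the-air aggregation lets the channel add the transmitted signals, but in its usual form it requires channel state information (CSI). Zero-Order (ZO) methods \cite{GL}, which use loss values in place of the gradients of First-Order (FO) methods, naturally produce scalar messages.

Assaad, Nehme and Debbah \cite{AND} combine these ideas without CSI. All devices send a pilot in one minislot and a scalar in the next, and the server broadcasts the product of the two received symbols. Their main results, Theorems III.6 and III.8 of \cite{AND}, state a rate $O(1/\sqrt K)$ for the squared gradient norm. They also state that $O(\epsilon^{-2}\beta^{-2})$ rounds give some iterate with $\|\nabla F\|^2<\epsilon$, with probability $1-\beta$.\footnote{The ZO proof in \cite{AND} bounds $\E\|g_k\|^2$ by a constant $C$ and then uses $C\gamma_k^2$ in the descent inequality. We therefore compare only with the stated orders, and use no result of \cite{AND} in the proofs.} The fading keeps the variance of the normalized product from decreasing with the number $N$ of devices. This leaves open how much a large network can gain from such a channel.

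In this paper, we answer that question. Let $L$, $G$ and $\Delta$ be the smoothness constant, the Lipschitz constant of the sample losses and the initial gap. Set
\begin{equation}\label{TV}
T=\frac{L\Delta}{\epsilon},\qquad V=\frac{G^2}{\epsilon},\qquad M=\min\{N,V\},\qquad
\chi=\begin{cases}d&\text{for ZO},\\ 1&\text{for FO}.\end{cases}
\end{equation}
Under the conditions of Section \ref{sec:conv}, the optimal number of rounds is, up to logarithmic factors,
\begin{equation}\label{main}
T\Big(\frac{\chi V}{N}+\sqrt{dV}+d\sqrt M\Big).
\end{equation}
The first term is the cost of sampling, and it is matched without logarithms. The second arises because each step must wait for new samples and then collect them over a channel that cannot average many devices at once. The third is the cost of heterogeneous data. The benchmark for methods that make one two-point gradient estimate per round is $dTV$ \cite{GL}. For $N\ge\sqrt V$, the expression (\ref{main}) is $O(dT\sqrt V)$, so the exponent of $1/\epsilon$ drops from $2$ to $3/2$. Independent restarts replace the factor $\beta^{-2}$ by $\log(1/\beta)$.

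In \cite{Ayli}, scalar ZO learning over wireless channels is combined with encryption, again at the rate $O(1/\sqrt K)$. The methods of \cite{FedZO,Wen} send model-sized vectors in each round, with \cite{Wen} avoiding CSI. Converse results for over-the-air optimization appear in \cite{JMT,Jha}. They concern convex losses and additive Gaussian channels, whereas the unknown fading is essential to our second and third terms.

The sampling term is known in high dimension from \cite{Arjevani} for FO and from Xia and Yuan \cite{XY} for ZO; see also \cite{Zhang} for queries restricted to a ball. The basic bound of \cite{XY} is $\Omega(dV\min\{T,V\})$ evaluations. It allows samples to be reused, which we do not, but it requires $d\gtrsim\min\{T,V\}\log(TV)$ and involves no communication constraint. A square-root trade-off like our second term appears in \cite{Shadow} for FO workers with a common objective and dedicated links, with a converse for a restricted class of compressed methods. The factor $\sqrt N$ is familiar from variance reduction \cite{SPIDER,MARINA}, and \cite{PTJ} proves it necessary for finite-sum gradient queries. In contrast, our converse counts uses of a fading channel under arbitrary coding, and our algorithms attain all three terms together with noisy, nonsmooth samples.

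Several of our tools are borrowed. The algorithms arrange gradient differences on a binary tree, as in \cite{AFKT,Arora}. The hard functions hide a descending path in nested regions, as in the exact-oracle constructions of Zhou, Liu and Suzuki \cite{ZLS} and of Ou, Paudice and Wang \cite{OPW}. Placing an estimation problem at each stage of the path is also done in \cite{XY}, and spreading a weak signal over all components is done in \cite{PTJ}. The step specific to the wireless model is Lemma \ref{lem:sim}. It shows that one round of the fading channel can be simulated by polling only polylogarithmically many devices.

\section{System Model and FL algorithms}
\subsection{System Model}
A server and $N$ devices start from $\theta_0\in\R^d$ and seek a stationary point of
\[
F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta),\qquad F_i(\theta)=\E_{\xi_i\sim D_i}[f_i(\theta,\xi_i)].
\]
The objective of \cite{AND} is $NF$. We use the average so that $\epsilon$ has the same meaning for all $N$.

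Round $k$ has two minislots. In minislot $s\in\{1,2\}$, device $i$ sends a real symbol with $|x_{i,k}^{(s)}|\le\sqrt P$, and the server observes
\begin{equation}\label{channel}
y_k^{(s)}=\sum_{i=1}^Nh_{i,k}x_{i,k}^{(s)}+n_k^{(s)},\qquad n_k^{(s)}\sim\mathcal N(0,\sigma_n^2).
\end{equation}
This is the real-valued channel used in \cite{AND}, with a peak power constraint added. All fading coefficients, noises and samples are independent. The law of $h_{i,k}$ does not depend on $k$, and no party observes its value.

A \emph{protocol} operates as follows. In each round, every device chooses two points and draws a new sample. A ZO protocol obtains the values of the sample loss at these points, and an FO protocol also obtains the gradients. The devices then transmit. The server may broadcast anything it has received, without error, and it outputs a model. Each party may use its whole history, together with shared and private randomness. The two algorithms below need only one broadcast bit per round.

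\subsection{Algorithm 1}
The scheduled zero-order method (SZOFL) has three ingredients. Its parameters are set in Section \ref{sec:conv}.

\emph{Sending a number.} To send a sign $b$, device $i$ transmits $(\sqrt P,b\sqrt P)$ while the others are silent. The server broadcasts the sign of $y_k^{(1)}y_k^{(2)}$. Conditioning on the fading shows that this equals $b$ with probability $(1+\delta_i)/2$, where
\[
\delta_i=\E\big[\operatorname{erf}^2\big(h_{i,k}\sqrt{P/2}/\sigma_n\big)\big].
\]
To send a number, the device clips it to $[-2^{Q/2}G,2^{Q/2}G]$ and rounds it to the center of one of $2^Q$ equal cells. It encodes the cell by $\lambda$ signs, using a code of minimum distance at least $\lambda/4$. All parties decode the broadcast to the same nearest codeword.

\emph{Measuring a coordinate.} To measure coordinate $c$ at $\theta$, the device draws $\Phi$ uniformly in $[-1,1]^d$, sets its $c$-th entry to zero, and computes
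\begin{equation}\label{meas}
s_{i,c}(\theta)=\frac{f_i(\theta+\gamma\Phi+\gamma e_c,\xi_i)-f_i(\theta+\gamma\Phi-\gamma e_c,\xi_i)}{2\gamma},
\end{equation}
where $e_c$ is the $c$-th basis vector. This takes one round, and all devices can measure in parallel.

\emph{Reusing estimates.} Most iterations estimate only the change of the gradient since a recent model. This change is small at every device, so few devices have to report it.

\begin{algorithm}[h]
\caption{The SZOFL Algorithm}
{\bfseries Input:} $\theta_0$, $\eta$, $\gamma$, $J$, $\ell^*$ and $(n_\ell,b_\ell)_{0\le\ell\le\ell^*}$
\begin{algorithmic}[1]
\FOR{$j=0,\ldots,J-1$}
\STATE Let the level $\ell$ be the largest integer $\ell\le\ell^*$ such that $2^\ell$ divides $j$.
\STATE Draw a shared uniformly random order of the devices. Going through it cyclically, assign the next $n_\ell$ devices to each coordinate in turn.
\STATE For each of its coordinates, a device averages $b_\ell$ measurements at $\theta_j$. If $\ell<\ell^*$, it subtracts the average of $b_\ell$ new measurements at $\theta_{j-2^\ell}$.
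\STATE The $dn_\ell$ results are sent in succession. Averaging the decoded numbers for each coordinate gives $\hat D_j\in\R^d$.
\STATE Set $g_j=\hat D_j$ if $\ell=\ell^*$, and $g_j=g_{j-2^\ell}+\hat D_j$ otherwise.
\STATE Every party sets $\theta_{j+1}=\theta_j-\eta g_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm 2}
The scheduled first-order method (SFOFL) is Algorithm 1 with (\ref{meas}) replaced by $s_{i,c}(\theta)=\partial_cf_i(\theta,\xi_i)$. One gradient now provides a measurement of every coordinate assigned to the device.

In both algorithms an iteration lasts several rounds. All bounds below count rounds, including those spent on measurements.

\section{Convergence analysis}\label{sec:conv}
We work under the following assumptions. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

\begin{assumption}\label{a1}
Each $F_i$ is twice continuously differentiable with $\|\nabla^2F_i\|\le L$, and $F(\theta_0)-\inf F\le\Delta$.
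\end{assumption}
\begin{assumption}\label{a2}
Each $f_i(\cdot,\xi_i)$ is $L_{\xi_i}$-Lipschitz, with $\E[L_{\xi_i}^2]\le G^2$. In the FO case it is also differentiable.
\end{assumption}
\begin{assumption}\label{a3}
A number $\delta>0$ with $\delta\le\min_i\delta_i$ is known.
\end{assumption}
The proofs in \cite{AND} use a uniform bound on $L_{\xi_i}$, which implies the moment bound above. Any fading law that is not concentrated at zero has $\delta_i>0$. Under Rayleigh fading the real coefficients are $\mathcal N(0,\sigma_h^2)$. With $\snr=P\sigma_h^2/\sigma_n^2$, we then have $\delta_i=\frac2\pi\arcsin\frac{\snr}{1+\snr}$, which is at least $1/3$ for $\snr\ge1$.

Since $\|\nabla F\|\le G$, we take $\epsilon\le G^2$. Put $\alpha=\sqrt\epsilon/100$ and $V_0=G^2/\alpha^2$, and choose
\begin{gather*}
\eta=\frac1{20L},\qquad \gamma=\frac{\alpha}{L\sqrt d},\qquad Q=\lceil\log_2(dV_0^2)\rceil,\qquad \lambda=\lceil24Q/\delta^2\rceil,\qquad \ell^*=\lceil\log_4\min\{N,V_0\}\rceil,\\
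n_\ell=\min\Big\{N,\big\lceil\sqrt{V_0/d}+2^{(3\ell+\ell^*)/2}\big\rceil\Big\},\qquad b_\ell=\big\lceil2^{1+\ell/2}V_0/n_\ell\big\rceil.
\end{gather*}
Let $J$ be the least multiple of $2^{\ell^*}$ with $J\ge100T$.

\subsection{Convergence of Algorithm 1}
\begin{theorem}\label{th:zo}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm 1 achieves
\[
\min_{j<J}\E\|\nabla F(\theta_j)\|^2\le\frac1J\sum_{j<J}\E\|\nabla F(\theta_j)\|^2\le\frac\epsilon2
\]
in a number of rounds that is at most
\begin{equation}\label{upper}
K_\epsilon=C\big(T+\sqrt M\big)\Big[\frac{\chi V}{N}+\frac{\ln(2dV)}{\delta^2}\big(\sqrt{dV}+d\sqrt M\big)\Big],
\end{equation}
with $\chi=d$. For $\beta\in(0,1)$, the iterates of $\lceil\log_2(1/\beta)\rceil$ independent runs include a point with $\|\nabla F\|^2<\epsilon$ with probability at least $1-\beta$.

Proof: See Appendix \ref{app:upper}.
\end{theorem}

For fixed $d,L,G,\Delta,\delta$ and small $\epsilon$, the bound (\ref{upper}) is $O(N^{-1}\epsilon^{-2}+\epsilon^{-3/2}\log(1/\epsilon))$. A budget of $K$ rounds therefore gives, uniformly in $N$,
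\[
\min_j\E\|\nabla F(\theta_j)\|^2=O\bigg(\frac1{\sqrt{NK}}+\Big(\frac{\log K}{K}\Big)^{2/3}\bigg).
\]
The constant in the first term does not depend on the channel.

\subsection{Convergence of Algorithm 2}
Gradients remove the factor $d$ from the sampling term.
\begin{theorem}\label{th:fo}
Under Assumptions \ref{a1}--\ref{a3}, the conclusions of Theorem \ref{th:zo} hold for Algorithm 2 with $\chi=1$.

Proof: See Appendix \ref{app:upper}.
\end{theorem}

\subsection{Optimality of the two algorithms}
The next theorem applies to all protocols, including those with simultaneous transmissions, local updates or nonlinear coding.

\begin{theorem}\label{th:lower}
There are universal constants $c,C>0$ with the following property. Let $h_{i,k}\sim\mathcal N(0,\sigma_h^2)$, and suppose that
\[
T\ge C,\qquad T^{1/2}\le V\le T^{3/2},\qquad d\ge C\ln(NT).
\]
In the FO case, suppose also that $d\le V$ or $N\ge C$. Put $\Lambda=\ln(dNT(2+\snr))$. For every protocol with
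\begin{equation}\label{lower}
K\le cT\Big[\frac{\chi V}{N}+\frac{\sqrt{dV}+d\sqrt M}{\Lambda^8}\Big]
\end{equation}
rounds, there is an instance satisfying Assumptions \ref{a1} and \ref{a2} on which its outputs obey
\[
\PP\Big(\min_{k\le K}\|\nabla F(\theta_k)\|^2<\epsilon\Big)<\frac12.
\]
In this instance $F$ has a global minimizer and $L_{\xi_i}\le G$ for every sample.

Proof: See Appendices \ref{app:hard} and \ref{app:lower}.
\end{theorem}

The conditions on $T$ and $V$ hold for any fixed $L,G,\Delta$ once $\epsilon$ is small, and they imply $\sqrt M\le T$. Hence (\ref{upper}) and (\ref{lower}) agree up to a factor $O(\Lambda^9)$ when $\snr\ge1$. Table \ref{tab} lists the resulting regimes.

\begin{table}[h]
\centering
\caption{Optimal number of rounds divided by $T$, up to logarithms, when $V\ge d^3$}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|l}
Number of devices&ZO&FO&Limiting factor\\\hline
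$N\le\sqrt{V/d}$&$dV/N$&$V/N$&sampling\\
$\sqrt{V/d}\le N\le\sqrt{dV}$&$dV/N$&$\sqrt{dV}$&sampling (ZO), sampling and uplink (FO)\\
$\sqrt{dV}\le N\le V/d$&$\sqrt{dV}$&$\sqrt{dV}$&sampling and uplink\\
$V/d\le N\le V$&$d\sqrt N$&$d\sqrt N$&heterogeneity and uplink\\
$N\ge V$&$d\sqrt V$&$d\sqrt V$&heterogeneity and uplink
\end{tabular}
\end{table}

Two consequences follow in the range of Theorem \ref{th:lower}, for $\snr\ge1$. First, our algorithms use one transmitter at a time, so simultaneous transmission without CSI saves at most logarithmic factors in the worst case. Second, ZO and FO protocols have the same complexity, up to logarithms, once $N\ge\min\{\sqrt{dV},V^{2/3}\}$.

\section{Asynchronous devices}
In \cite{AND}, one group of devices may lag behind the others by a minislot. Here each transmitted block may be delayed by any integer number of minislots between $0$ and $D$. The delays are unknown and may change from block to block.

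We modify only the transmission of a sign $b$. The device sends $\sqrt P\,b^s$ in the $s$-th minislot of a block of $\lceil D/2\rceil+1$ rounds. The server uses the product of the two symbols it receives in the last round of the block.

\begin{theorem}
With this modification, Theorems \ref{th:zo} and \ref{th:fo} hold with $\delta^{-2}$ replaced by $(D+2)\delta^{-2}$ in (\ref{upper}).
\end{theorem}
\begin{IEEEproof}
At least $D$ minislots of the block precede its last round. That round therefore contains two consecutive symbols of the current block and none of an earlier block. The product of these symbols is $Pb$. Since the noise is symmetric, the server recovers $b$ with probability $(1+\delta_i)/2$, independently across blocks. Only the time needed to send a sign has changed.
\end{IEEEproof}

\section{Conclusion}
With two scalar channel uses per round and no CSI, the rate $1/\sqrt K$ improves to $1/\sqrt{NK}+(\log K/K)^{2/3}$ for both ZO and FO learning. Under Rayleigh fading, the round complexity (\ref{main}) is optimal up to logarithmic factors in the range of Theorem \ref{th:lower}. The exact logarithmic factors, the best dependence on $\beta$, and the case $\snr\ll1$ are not settled here.

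\appendices
\section{Convergence of Algorithms 1 and 2}\label{app:upper}
We first bound the error of one iteration, then combine the errors, and finally count the rounds.

Let $F_i^\gamma(\theta)=\E F_i(\theta+\gamma U)$ with $U$ uniform in $[-1,1]^d$, and let $F^\gamma$ be their average. For Algorithm 2, take $\gamma=0$. Each $F_i^\gamma$ is $L$-smooth and $G$-Lipschitz, and $\|\nabla F^\gamma-\nabla F\|\le\alpha$. At an iteration $j$ of level $\ell$, the vector $\hat D_j$ estimates
\[
D_j=\nabla F^\gamma(\theta_j)-\mathbf 1\{\ell<\ell^*\}\,\nabla F^\gamma(\theta_{j-2^\ell}).
\]
Let $\mathcal H_j$ be the history before iteration $j$.

\begin{lemma}\label{lem:err}
We have $\E[\|\hat D_j-D_j\|^2\mid\mathcal H_j]^{1/2}\le2\alpha2^{-\ell/4}+r_j$. Here $r_j=\alpha$ if $\ell=\ell^*$, and $r_j=2^{-(3\ell+\ell^*)/4}L\|\theta_j-\theta_{j-2^\ell}\|$ otherwise.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:err}: Error of one iteration}
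A Lipschitz function is differentiable almost everywhere and absolutely continuous on lines. Thus (\ref{meas}) is almost surely the average of $\partial_cf_i(\theta+\gamma U,\xi_i)$ over the $c$-th entry of $U$. Fubini's theorem and Jensen's inequality give
\[
\E s_{i,c}(\theta)=\partial_cF_i^\gamma(\theta),\qquad \sum_c\E s_{i,c}(\theta)^2\le G^2.
\]
The same holds for Algorithm 2 by dominated convergence.

Condition on $\mathcal H_j$. The number $X_{i,c}$ that device $i$ would compute for coordinate $c$ has a mean $w_{i,c}$ with $\frac1N\sum_iw_i=D_j$. Moreover, $\sum_c\operatorname{Var}X_{i,c}\le2G^2/b_\ell$ and $\E X_{i,c}^2\le6G^2$. Let $\bar X_{i,c}$ be its clipped value, and write the decoded number as
\[
w_{i,c}+(\bar X_{i,c}-\E\bar X_{i,c})+\varepsilon_{i,c}.
\]
We bound the three contributions to $\hat D_j-D_j$ separately.

\emph{Choice of devices.} Each coordinate receives a uniform subset of $n_\ell$ devices. The first terms thus contribute no error if $n_\ell=N$, and a mean squared error of at most $\max_i\|w_i\|^2/n_\ell$ otherwise. For $\ell<\ell^*$, smoothness bounds this by $r_j^2$. For $\ell=\ell^*$, the inequality $n_\ell<N$ implies $n_\ell\ge4^{\ell^*}\ge V_0$, which gives the bound $\alpha^2$.

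\emph{Sampling noise.} The second terms are centered and independent across devices, and clipping does not increase variance. Their mean squared contribution is at most $2G^2/(n_\ell b_\ell)\le\alpha^22^{-\ell/2}$.

\emph{Transmission.} By Hoeffding's inequality, a Hamming ball of radius $\lambda/4$ contains at most a fraction $e^{-\lambda/8}$ of all words. Greedy selection therefore provides the required $2^Q$ codewords. The same inequality bounds the probability of a decoding error by $2^Qe^{-\lambda\delta^2/8}\le4^{-Q}$. With $A=2^{Q/2}G$, the clipping bias, the rounding and the decoding errors give
\[
(\E\varepsilon_{i,c}^2)^{1/2}\le6G^2/A+A2^{-Q}+2A2^{-Q}=9G2^{-Q/2}.
\]
Over all coordinates, the root mean squared contribution is at most $9G\sqrt d\,2^{-Q/2}\le9\alpha/\sqrt{V_0}\le\alpha2^{-\ell/4}$. The last step uses $2^{\ell^*}\le2\sqrt{V_0}$ and $V_0\ge10^4$.

Minkowski's inequality now proves the lemma.

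\subsection{Proof of Theorems \ref{th:zo} and \ref{th:fo}: Convergence rate}
For a random sequence $x=(x_j)$, put $\av{x}^2=\frac1J\sum_{j<J}\E\|x_j\|^2$. Unrolling the recursion gives
\[
g_j-\nabla F^\gamma(\theta_j)=\sum_{\ell=0}^{\ell^*}e_j^{(\ell)}.
\]
Here $e_j^{(\ell)}=\hat D_i-D_i$ if an iteration $i$ of level $\ell$ satisfies $i\le j<i+2^\ell$, and $e_j^{(\ell)}=0$ if none does.

Each error of level $\ell$ occurs $2^\ell$ times. For $\ell<\ell^*$ we have $\|\theta_i-\theta_{i-2^\ell}\|^2\le2^\ell\eta^2\sum_{i-2^\ell\le j<i}\|g_j\|^2$, and these ranges of $j$ are disjoint within a level. Lemma \ref{lem:err} therefore gives
\[
\av{e^{(\ell)}}\le2\alpha2^{-\ell/4}+L\eta2^{-(\ell^*-\ell)/4}\av g\quad(\ell<\ell^*),\qquad \av{e^{(\ell^*)}}\le2\alpha2^{-\ell^*/4}+\alpha.
\]
Since $\sum_{\ell\ge0}2^{-\ell/4}<6.5$, the errors $e_j=g_j-\nabla F(\theta_j)$ satisfy $\av e\le15\alpha+7L\eta\av g$. Hence
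\begin{equation}\label{errsum}
\av e^2\le450\alpha^2+\tfrac14\av g^2.
\end{equation}
By smoothness,
\[
F(\theta_{j+1})\le F(\theta_j)-\frac\eta2\Big(\|\nabla F(\theta_j)\|^2+(1-L\eta)\|g_j\|^2-\|e_j\|^2\Big).
\]
Summing, taking expectations and using (\ref{errsum}), we obtain
\[
\frac1J\sum_{j<J}\E\|\nabla F(\theta_j)\|^2\le\frac{40L\Delta}{J}+450\alpha^2\le\frac\epsilon2.
\]
By Markov's inequality, a run contains a point with $\|\nabla F\|^2<\epsilon$ with probability at least $1/2$. The claim about independent runs follows.

It remains to count rounds. A device has at most $\lceil dn_\ell/N\rceil$ coordinates, so the measurements take at most $2b_\ell(1+\chi n_\ell/N)$ rounds. The transmissions take $\lambda dn_\ell$ rounds. Since $V/n_\ell\le V/N+\sqrt{dV}$, an iteration of level $\ell$ takes at most
\[
C\Big[2^{\ell/2}\Big(\frac{\chi V}N+\sqrt{dV}\Big)+\lambda\sqrt{dV}+\lambda d\,2^{(3\ell+\ell^*)/2}\Big]
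\]
rounds. There are at most $J2^{-\ell}$ such iterations. Summing the geometric series, with $2^{\ell^*}\le C\sqrt M$ and $J\le C(T+\sqrt M)$, gives (\ref{upper}).

\section{The hard loss functions}\label{app:hard}
The loss decreases along a thin random tube that passes through nested rooms. Outside the tube, descent leads back toward its beginning. Each of the smallest rooms has a lock, which conceals the continuation of the tube until a random key has been estimated. The symbols $J,n_\ell,b_\ell,D_\ell,g_v$ below are unrelated to the algorithms.

\subsection{Construction}
Let $m=\lfloor(d-1)/2\rfloor$ and write $z=(t,x,w)\in\R\times\R^m\times\R^m$. A remaining coordinate, if any, is ignored. Fix $a=6000$ and $\rho=e^{-20}$. Define $R_\ell=R_0^{1.05^\ell}$ for integers $\ell\ge-3$, where $R_0$ is a sufficiently large universal constant. In particular, consecutive scales have ratio at least $100$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/3]$, $\psi=1$ on $[2/3,\infty)$ and $\psi'\le4$.

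\emph{The tree.} Leaves have level $0$ and the root has level $J\ge2$. A node of level $1$ has one child. A node of level $2\le\ell<J$ has $b_\ell=\lceil2R_\ell/R_{\ell-1}\rceil$ children, and the root has between $100$ and $100b_J$ children. Let $n_\ell$ be the number of leaves below a node of level $\ell$, and put $n=n_J$. Then
\[
2^{\ell-1}R_\ell/R_1\le n_\ell\le3^{\ell-1}R_\ell/R_1\qquad(1\le\ell<J).
\]
For any $n^*\ge100$ we can arrange $n^*/2\le n\le n^*$. Indeed, take the largest $J$ with $100n_{J-1}\le n^*$ and give the root $\lfloor n^*/n_{J-1}\rfloor$ children.

\emph{The path.} Number the nodes $0,\ldots,\nu$ in depth-first preorder, so that $\nu\le3n$. Let the $u_v$ be independent uniform unit vectors in $\R^m$. Set $c_0=0$ and $t_0=0$. For a node $v$ of level $\ell$ with parent $v'$, set
\[
c_v=c_{v'}+R_\ell u_v,\qquad t_v=t_{v-1}+100R_\ell.
\]
On the \emph{slot} $(t_{v-1},t_v]$, let $\tau=(t-t_{v-1})/(100R_\ell)$ and
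\[
p(t)=c_{v-1}+\psi(\tau)(c_v-c_{v-1}).
\]
Extend $p$ by constants outside $[0,t_\nu]$. Every center in the subtree of $v$ is within $2R_{\ell-1}$ of $c_v$. Hence $\|c_v-c_{v-1}\|\le3R_\ell$, and on the slot we have $\|p'\|\le1/2$ and $\|p''\|\le C/R_\ell$.

For an internal node $v$ of level $\ell$, let $e_v$ be the end of the last slot of its subtree. Its \emph{span} is $(t_v,e_v]$, except that the root has span $(0,\infty)$. Summing the slot lengths gives
\[
e_v-t_v=100\sum_{k<\ell}\frac{n_\ell}{n_k}R_k\le D_\ell:=300R_1n_\ell\le10^43^\ell R_\ell.
\]
For large $R_0$, therefore,
\begin{equation}\label{depth}
R_{\ell-1}\le D_\ell,\qquad 4a+30D_\ell\le R_{\ell+1}\qquad(1\le\ell\le J).
\end{equation}

\emph{The walls.} Put $S=R_{J+1}^{1/5}=R_{J-1}^{0.2205}\le Cn^{0.23}$. Define $\omega(r)=0$ for $r\le0$ and $\omega'(r)=(r^{-2}+r^{-1}+S^{-1})^{-1}$ for $r>0$. This function is convex and $C^2$. For $r>0$,
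\[
\tfrac13\min\{r^2,r,S\}\le\omega'(r)\le\min\{r^2,r,S\},\qquad \omega''(r)\le3,\qquad\omega'(r)^2\le6\omega(r).
\]
Thus $\omega'(r)\ge30$ for $r\ge90$, and $\omega(r)\ge r\min\{r,S\}/12$ for $r\ge2$. Since $R_{\ell-3}\ge R_{\ell+1}^{0.82}$, it follows that
\begin{equation}\label{wall}
\omega(r)\ge30r-a/2\quad(r\in\R),\qquad \omega(R_{\ell-3})\ge20R_{\ell+1}\quad(1\le\ell\le J).
\end{equation}

\emph{The tube and the rooms.} Give each leaf $v$ an independent uniform unit \emph{key} $\kappa_v\in\R^m$. Fix a smooth $\varpi$ with values in $[0,1]$, equal to $1$ on $[1/3,2/3]$ and supported in $[1/4,3/4]$. On the slot of a leaf $v$, define the \emph{lock}
\[
\Theta(t,w)=2R_2\,\varpi(\tau)\,\psi(\|w-\kappa_v\|/\rho),
\]
and set $\Theta=0$ elsewhere. The \emph{tube} is the function
\[
g_*(z)=2+8\omega(r)+\omega(t-t_\nu)+\Theta(t,w),\qquad r=\|x-p(t)\|.
\]
The \emph{room} of an internal node $v$ of level $\ell$ is $g_v=a+10(t-t_v)+\Omega_v$, where
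\[
\Omega_v=\omega(\|x-c_v\|-(t-t_v))+\omega(\|x-c_v\|-4R_{\ell-1})+\omega(t-e_v-R_{\ell-1}).
\]
This room is \emph{present} when $(t,x)$ belongs to
\[
U_v=\{t_v-R_{\ell-1}<t<e_v+2R_{\ell-1},\ \|x-c_v\|<5R_{\ell-1}\}.
\]
For the root we keep only the first term of $\Omega_0$ and let $U_0=\R^{1+m}$. The tube is always present. The first inequality in (\ref{wall}) gives
\begin{equation}\label{pos}
g_v\ge(a+\Omega_v)/2.
\end{equation}

\emph{The loss.} Define a smooth minimum $H(z)>0$ by
\begin{equation}\label{H}
\sum_{i\text{ present}}\varphi(s_i)=1,\qquad s_i=g_i(z)/H(z),\qquad\varphi(s)=(2-s)_+^3.
\end{equation}
By monotonicity the solution is unique, and $\frac12\min_ig_i<H\le\min_ig_i$. A present piece is \emph{active} if $g_i<2H$. Removing inactive pieces does not change $H$.

Choose the following smooth functions, with universally bounded first and second derivatives.
\begin{itemize}
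\item $\phi(s)=s^2/2$ on $[0,5]$, and $5\le\phi'(s)\le6$ for $s\ge5$.
\item $\Xi(w)$ is $w$ times a radial cutoff with values in $[0,1]$. It equals $w$ for $\|w\|\le5$, vanishes for $\|w\|\ge10$, and has Jacobian norm at most $3$.
\item For a leaf $v$, the cutoff $\Gamma_v(t,x)\in[0,1]$ has $\|\nabla\Gamma_v\|\le1/40$. In the slot of $v$, it equals $1$ on $\{1/4\le\tau\le3/4,\ \|x-c_{v-1}\|\le2R_0\}$. Its support lies in $\{1/5\le\tau\le4/5,\ \|x-c_{v-1}\|\le3R_0\}\subset U_{v-1}$. It depends on the path only through $c_{v-1}$.
\end{itemize}
Given offsets $o=(o_v)$ in $\R^m$, one for each leaf, set
\begin{equation}\label{loss}
f^o(z)=H(z)-t+\phi(\|w\|)-\sum_{v\text{ leaf}}\Gamma_v(t,x)\langle\kappa_v+o_v,\Xi(w)\rangle.
\end{equation}
This function is affine in $o$. The offsets will carry the sampling noise and the differences between devices.

\begin{lemma}\label{lem:geo}
Let $\bar o=\max_v\|o_v\|$. The function $f^o$ is $C^2$, with $\|\nabla f^o\|\le C(n^{0.23}+\bar o)$ and $\|\nabla^2f^o\|\le C(1+\bar o)$. If $\bar o\le\rho/48$, then $f^o$ attains its minimum and $f^o(0)-\min f^o\le Cn$. In that case, $\|\nabla f^o(z)\|\ge\rho/4$ unless $t>t_\nu$ and the tube is active at $z$.
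\end{lemma}

Call a leaf \emph{regular} if none of its ancestors of levels $1,\ldots,J-1$ is a last child. The fraction of other leaves is at most $1/100+\sum_{\ell\ge2}1/b_\ell\le1/2$.

For a regular leaf $v$, the \emph{$v$-oracle} returns values and gradients of (\ref{loss}) after three changes. It removes the rooms and the terms $\Gamma_y$ with index $y>v$. It removes the tube after the time $\tau=1/3$ of the slot of $v$. Finally, it replaces $\psi$ by $1$ in the lock of $v$.

The $v$-oracle uses no $u_y$ with $y\ge v$, and no key or offset of a later leaf. It depends on $\kappa_v$ and $o_v$ only through the term $\Gamma_v\langle\kappa_v+o_v,\Xi\rangle$.

\begin{lemma}\label{lem:hide}
For each regular leaf $v$ there is a set $Z_v\subset\R^{1+m}$, determined by the vectors $u_y$, with the following properties.
\begin{enumerate}
\item The $v$-oracle is exact at $z$ if $(t,x)\notin Z_v$ and $\|w-\kappa_v\|\ge\rho$.
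\item If $t>t_\nu$ and the tube is active at $z$, then $(t,x)\in Z_v$.
\item Given $(u_y)_{y<v}$, any fixed point belongs to $Z_v$ with probability at most $4ne^{-m}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:geo}: Smoothness and stationary points}
\emph{1) Nesting.} Let $v$ be a nonroot internal node of level $\ell$, with parent $v'$. On the closure of $U_v$,
\[
t-t_{v'}\ge99R_\ell,\qquad\|x-c_{v'}\|\le2R_\ell,\qquad t<e_{v'}+R_\ell.
\]
Thus $\overline U_v\subset U_{v'}$, and $\Omega_{v'}=0$ there. On $\partial U_v$, one argument of $\omega$ in $\Omega_v$ is at least $R_{\ell-1}$. By (\ref{depth})--(\ref{pos}),
\begin{equation}\label{nest}
R_\ell\le g_{v'}\le R_{\ell+2}\ \text{ on }\overline U_v,\qquad g_v\ge10R_{\ell+2}\ \text{ on }\partial U_v.
\end{equation}
A room is therefore inactive near the boundary of its domain.

Domains of siblings are disjoint in time, so the present rooms form a chain of ancestors. If the lowest has level $\ell<J$, then (\ref{nest}) gives $H\le R_{\ell+2}$ and makes all rooms of level at least $\ell+4$ inactive. Including the tube, at most five pieces are active.

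The path is constant in the first and last thirds of each slot. Consequently, on $U_v$,
\begin{equation}\label{near}
\|p(t)-c_v\|\le\min\{(t-t_v)_+/2,\ 2R_{\ell-1}\}.
\end{equation}
This also holds for the root.

\emph{2) Width of the tube.} Suppose that the tube is active and that $t$ is in the span of a node $v$ of level $\ell$. We claim that
\begin{equation}\label{width}
H\le R_{\ell+1},\qquad r<R_{\ell-3}.
\end{equation}
We argue downward from the root. Room $v$ is present: this is clear for the root, and otherwise it follows from (\ref{near}) and the bound $r<R_{\ell-2}$ for the parent. With $s=(t-t_\nu)_+$, we get $g_v\le a+10D_\ell+10s+\omega(r)$. The inequality $g_*<2g_v$ and (\ref{wall}) then imply
\[
6\omega(r)+10s\le3a+20D_\ell.
\]
Both $g_v$ and $\omega(r)$ are thus at most $4a+30D_\ell\le R_{\ell+1}$. Together with (\ref{wall}), this proves (\ref{width}).

\emph{3) Derivatives of the pieces.} Every active piece satisfies
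\begin{equation}\label{piece}
\|\nabla g_i\|\le CS,\qquad\|\nabla g_i\|^2\le Cg_i,\qquad\|\nabla^2g_i\|\le C.
\end{equation}
The gradient bounds follow from the bounds on $\omega'$ and from (\ref{pos}). For the Hessians, the bounds $\omega''\le3$ and $\omega'(s)\le s_+$ handle all terms but two.

The first is $\omega'(r)\|p''\|$ in the tube. In a slot of level $\ell$ it is at most $CR_{\ell-2}/R_\ell$, by (\ref{width}) for the parent.

The second comes from the first term of $\Omega_v$ when $t\le t_v$. There $p(t)=c_v$ and $g_*=2+8\omega(r)$. If room $v$ is active, (\ref{pos}) gives
\[
a+\omega(r+t_v-t)<8+32\omega(r).
\]
Since $\omega(3)\le4.5$ and $32\omega(r)\le\omega(32r)$, we obtain $r>3$ and $r+t_v-t\le32r$. Hence $\omega'(r+t_v-t)/r\le32$, as required. This also shows that the room is inactive near $\{x=c_v,\ t\le t_v\}$, the only set where it can fail to be $C^2$.

\emph{4) Derivatives of $H$.} By the implicit function theorem, $H$ is $C^2$. Put $W=\sum_is_i|\varphi'(s_i)|$ and $\mu_i=|\varphi'(s_i)|/W$. Active pieces have $1\le s_i<2$, so $W\ge3$ and $1/2\le\sum_i\mu_i\le1$. Differentiating (\ref{H}) gives
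\[
\nabla H=\sum_i\mu_i\nabla g_i,\qquad
\nabla^2H=\sum_i\mu_i\nabla^2g_i-\frac1{WH}\sum_i\varphi''(s_i)(\nabla g_i-s_i\nabla H)(\nabla g_i-s_i\nabla H)^\top.
\]
At most five terms occur, and $\|\nabla g_i\|^2\le CH$ for each. Hence $\|\nabla H\|\le CS$ and $\|\nabla^2H\|\le C$. The $\Gamma_v$ have disjoint supports, so the derivative bounds for $f^o$ follow.

\emph{5) Initial gap.} Let $\bar o\le\rho/48$. We have $f^o(0)=2$ and $f^o\ge H-t-11$. For $t\ge2t_\nu$, every present piece is at least $5t$, so $H-t\ge t$. Thus $f^o\ge-2t_\nu-11\ge-Cn$ everywhere. These bounds also show that $f^o\to\infty$ as $|t|\to\infty$. For bounded $t$, the root, the tube and $\phi$ force $f^o\to\infty$ as $\|(x,w)\|\to\infty$. A minimizer therefore exists.

\emph{6) Stationary points.} Take $o=0$ first. Let $\mathbf n=(x-p(t))/r$, or any unit vector if $r=0$.

Every active room has derivative at least $10$ along $(1,2\mathbf n,0)$. Indeed, suppose one of the first two terms of $\Omega_v$ is positive. Then $x\ne c_v$ by Step 3, and (\ref{near}) gives $\|p(t)-c_v\|\le\|x-c_v\|/2$. The angle between $\mathbf n$ and $x-c_v$ is at most $\pi/6$, so these two terms have nonnegative derivatives. The third term is nondecreasing in $t$.

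Outside the exceptional set of the lemma, four cases remain.
\begin{itemize}
\item The tube is inactive. Then $H-t$ has derivative at least $10/2-1=4$ along $(1,2\mathbf n,0)$.
\item The tube is active, $\Theta=0$ and $r>3$. Since $\Theta\ge0$, its gradient vanishes here. The tube has derivative at least $12\omega'(r)\ge12$ along $(1,2\mathbf n,0)$, so the same bound holds.
\item The tube is active, $\Theta=0$ and $r\le3$. Then $g_*\le38$ and no room is active. Thus $H-t=g_*-t$ locally, with derivative $-1$ along $(1,p'(t),0)$.
\item The tube is active and $\Theta>0$. Then $t$ is in the slot of a leaf $v$, $\|w-\kappa_v\|>\rho/3$, and $\Gamma_v=1$ by (\ref{width}). If $\|w\|\le5$, then $\nabla_wf^0$ is $w-\kappa_v$ times a scalar that is at least $1$. If $\|w\|>5$, then $\|\nabla_wf^0\|\ge5-3$.
\end{itemize}
In the first three cases $\|\nabla_{t,x}(H-t)\|\ge0.8$, and the last sum in (\ref{loss}) changes this gradient by at most $1/4$. Hence $\|\nabla f^0\|\ge\rho/3$ in all four cases. The offsets change the gradient by at most $4\bar o\le\rho/12$, which completes the proof.

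\subsection{Proof of Lemma \ref{lem:hide}: Concealment of the path}
We use the following bound for a uniform unit vector $u\in\R^m$:
\begin{equation}\label{cap}
\PP(\|u-y\|<s)\le s^{m-1}\qquad(y\in\R^m,\ 0<s<1).
\end{equation}
The event lies in a cap of angular radius $\arcsin s$. The bound follows by substituting $\sin\vartheta=s\sin\vartheta'$ in the integral for the area of this cap.

Let $v_\ell$ be the ancestor of $v$ of level $\ell$, and let $t^+$ be the time $\tau=2/3$ in the slot of $v$. For $t>t^+$, let $\ell(t)$ be the least $\ell\ge2$ such that $t$ is in the span of $v_\ell$. Define
\[
Z_v=\bigcup_{y>v,\ y\text{ internal}}U_y\ \cup\ \{t>t^+,\ \|x-p(t)\|<R_{\ell(t)-3}\}.
\]
By (\ref{width}), the tube is inactive outside $Z_v$ at all times after $t^+$. This gives property 2.

If $\|w-\kappa_v\|\ge\rho$, then $\psi=1$ locally in the lock of $v$. For $1/3\le\tau\le2/3$ we then have $g_*>2R_2$, so the tube is inactive by (\ref{width}) with $\ell=1$. Outside $Z_v$, later rooms are absent and later cutoffs vanish. This proves property 1.

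For property 3, fix $(t,x)$. If $y>v$ has level $\ell\ge1$, apply (\ref{cap}) to $u_y$. It gives $\PP((t,x)\in U_y)\le(5R_{\ell-1}/R_\ell)^{m-1}\le e^{-m}$.

Now let $t>t^+$ and $\ell=\ell(t)$. The point $p(t)$ is a combination of the $u_y$ with deterministic nonnegative coefficients. It is also a convex combination of at most two centers, one of which has weight at least $1/2$. The node of that center is of one of three kinds.
\begin{itemize}
\item It lies in the subtree of a later sibling $y$ of $v_{\ell-1}$.
\item It is $v$, and $\ell=2$. In this case take $y=v$.
\item It is the last node below $v_{\ell-1}$, and $\ell\ge3$. In this case take for $y$ the last child of $v_{\ell-1}$, which comes after $v$ by regularity.
\end{itemize}
In each case $y\ge v$, and $u_y$ has coefficient at least $R_{\ell-2}/2$ in $p(t)$. By (\ref{cap}), the probability that $\|x-p(t)\|<R_{\ell-3}$ is at most $e^{-m}$. A union bound finishes the proof.

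\section{Optimality over the fading channel}\label{app:lower}
The proof has three steps. We replace the channel by a partition of the inputs, bound the probability of finding one key, and then add the times spent on successive keys. A \emph{rectangle} is a product $A_1\times\cdots\times A_N$ of measurable sets, one for each device.

\begin{lemma}\label{lem:sim}
Let the fading be $\mathcal N(0,\sigma_h^2)$, and let $q\ge C$ be an integer with $2^q\ge N(2+\snr)$. There is a map from the $N$ input pairs and an independent seed to $\R^2$ with two properties.
\begin{enumerate}
\item For each seed, the input space splits into at most $\exp(Cq^8)$ rectangles, on each of which the map is constant.
\item For each input, the output law is within $C2^{-q}$ in total variation of the law in (\ref{channel}).
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:est}
Let $\kappa$ be a uniform unit vector in $\R^m$, $m\ge5$. Suppose that $k$ guesses are made in one of the following settings.
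\begin{enumerate}
\item The guesses are functions of at most $m\mu$ measurements $\langle e,\kappa\rangle+\mathcal N(0,\mu/m)$. The unit vectors $e$ are chosen adaptively, and the noises are independent.
\item Device $i$ holds $X_i=\kappa+\mathcal N(0,\mu I/m)$, with independent noises and $\mu\ge1$. The data space is partitioned into at most $e^{m\mu/2}$ rectangles. Each guess is a function of the rectangle containing the data and of the vector of one fixed device.
\end{enumerate}
Then the probability that some guess is at distance less than $\rho$ from $\kappa$ is at most $0.1+3ke^{-m}$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:sim}: Simulation of the channel}
After rescaling, the channel output is $\mathcal N(0,\Sigma)$, where $\Sigma=I+\sum_ix_ix_i^\top$ and the inputs $x_i\in\R^2$ satisfy $\|x_i\|^2\le2\,\snr$. Call $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|$ the relative error of $\Sigma'$. The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $C$ times this error.

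We may therefore round the inputs toward zero to multiples of $2^{-2q}$, at a cost of $C2^{-q}$. A \emph{poll} specifies a set of devices and a score function. It returns the least index in the set whose vector has the largest score, together with that vector. A poll has at most $2^{Cq}$ answers, and the inputs that give any one answer form a rectangle. It suffices to simulate the output with $Cq^7$ adaptive polls.

\emph{1) An unbiased estimate of $\Sigma$.} We alternately remove dominant vectors and subsample the others, following the sparsification idea of \cite{Koutis}. At step $j$ we maintain
\[
\Sigma_j=\mathcal K+2^j\sum_{i\in\mathcal A}x_ix_i^\top,
\]
where the matrix $\mathcal K$ and the set $\mathcal A$ are known. Initially $\mathcal K=I$ and $\mathcal A$ contains all devices.

Poll the longest vector $x'$ in $\mathcal A$. Among the others, poll the vector $x''$ with the largest component orthogonal to $x'$. Move both terms into $\mathcal K$. Do this $k=\lceil Cq^5\rceil$ times, or until $\mathcal A$ is empty.

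For each removed pair, any remaining $x$ can be written as $a'x'+a''x''$ with $|a''|\le1$ and $|a'|\le2$. Hence $xx^\top\preceq5(x'x'^\top+x''x''^\top)$. Summing over the pairs gives $2^jxx^\top\preceq(5/k)\Sigma_j$.

Now use the seed to discard each remaining device with probability $1/2$. Then
\[
\Sigma_{j+1}-\Sigma_j=\sum_{i\in\mathcal A}\pm2^jx_ix_i^\top,
\]
with independent fair signs. After conjugation by $\Sigma_j^{-1/2}$, each term has norm at most $5/k$, and the norms sum to at most $2$. Hoeffding's inequality for the three entries shows that the relative change exceeds $1/(100q^2)$ with probability at most $6\exp(-ck/q^4)\le2^{-4q}$.

After $q$ steps, at least $4q$ devices remain with probability at most $1/(4q)!$, because $N\le2^q$. If so, the simulation stops and outputs zero. Otherwise we poll the remaining devices and learn $\hat\Sigma=\Sigma_q$.

We have $\E\hat\Sigma=\Sigma$ and $0\preceq\hat\Sigma\preceq2^q\Sigma$. With probability at least $1-2^{-2q}$, the matrix $\hat\Sigma$ is found in $Cq^6$ polls and has relative error at most $1/(50q)$. Call this event good. The mean $\Sigma'$ of $\hat\Sigma$ given the good event has relative error at most $C2^{-q}$.

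\emph{2) Sampling the output.} Sampling from $\mathcal N(0,\hat\Sigma)$ would not be accurate enough. As in Bernoulli factories \cite{KO}, we combine independent estimates to simulate a law that depends on their mean.

Generate independent copies $\hat\Sigma_0,\ldots,\hat\Sigma_q$. For the analysis, condition on all of them being good, at a cost of at most $(q+1)2^{-2q}$. Given $\hat\Sigma_0$, the matrices
\[
Y_l=\hat\Sigma_0^{-1/2}\hat\Sigma_l\hat\Sigma_0^{-1/2}-I\qquad(1\le l\le q)
\]
are independent, with Frobenius norm at most $1/(3q)$. Their common mean is $A=\hat\Sigma_0^{-1/2}\Sigma'\hat\Sigma_0^{-1/2}-I$.

Let $\mathsf g$ be the standard Gaussian density on $\R^2$, and put $\mathcal D_Y=\frac12\sum_{s,s'}Y_{ss'}\partial_s\partial_{s'}$. Define
\[
P_j=\frac{\mathcal D_{Y_1}\cdots\mathcal D_{Y_j}\mathsf g}{j!\,\mathsf g},\qquad \mathcal P=\sum_{j=1}^qP_j.
\]
The polynomial $P_j$ is a combination of Hermite polynomials of degree $2j$, with coefficient tensor $Y_1\otimes\cdots\otimes Y_j/(2^jj!)$. Their orthogonality gives $\int P_j\mathsf g=0$ and
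\[
\|P_j\|_{L^2(\mathsf g)}\le\frac{\sqrt{(2j)!}}{2^jj!}(3q)^{-j}\le(3q)^{-j}.
\]
Gaussian hypercontractivity \cite[Ch.~5]{Janson} states that $\|P\|_{L^q(\mathsf g)}\le(q-1)^{s/2}\|P\|_{L^2(\mathsf g)}$ for such a polynomial $P$ of degree $s$. Thus $\|\mathcal P\|_{L^q(\mathsf g)}\le\sum_{j\ge1}3^{-j}=1/2$, and
\[
\int(1+\mathcal P)_-\,\mathsf g\le\int|\mathcal P|^q\mathsf g\le2^{-q}.
\]
Use the seed to draw $y$ from the density proportional to $(1+\mathcal P)_+\mathsf g$, and output $\hat\Sigma_0^{1/2}y$. This density is within $2^{1-q}$ of $(1+\mathcal P)\mathsf g$ in $L^1$.

By independence, the mean of $(1+\mathcal P)\mathsf g$ is $\sum_{j=0}^q\mathcal D_A^j\mathsf g/j!$. The $j$-th term of this series has $L^1$ norm at most $(3q)^{-j}$, by the same Hermite bound. Taking Fourier transforms shows that the full series is the density of $\mathcal N(0,I+A)$. The output law is therefore within $C2^{-q}$ of $\mathcal N(0,\Sigma')$, and hence of $\mathcal N(0,\Sigma)$.

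\subsection{Proof of Lemma \ref{lem:est}: Finding one key}
The logarithmic Sobolev inequality on the unit sphere of $\R^m$ states that $\operatorname{Ent}(f^2)\le\frac2{m-1}\E\|\nabla f\|^2$ \cite[Sec.~5.7]{BGL}. Let $\Pi$ be an observation with likelihood $p_\kappa$. Apply the inequality to $\kappa\mapsto\sqrt{p_\kappa(\pi)}$ and integrate over $\pi$, as in \cite{Aras}. This gives
\begin{equation}\label{lsi}
I(\kappa;\Pi)\le\frac{\E\|\nabla_\kappa\ln p_\kappa(\Pi)\|^2}{2(m-1)}.
\end{equation}

In setting 1, let $\Pi$ be the list of measurements. Their scores are martingale differences, each with mean squared norm $m/\mu$. Thus (\ref{lsi}) gives $I(\kappa;\Pi)\le m$.

In setting 2, let $\Pi=\prod_iA_i$ be the observed rectangle. We use the Fisher information argument of \cite{BHO}. Write $P_\kappa=\mathcal N(\kappa,\mu I/m)$. Since the rectangles partition the space,
\begin{equation}\label{paste}
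\sum_{\text{rectangles}}\ \prod_iP_{\kappa_i}(A_i)=1\qquad\text{for all }\kappa_1,\ldots,\kappa_N\in\R^m.
\end{equation}
Differentiating in two distinct arguments shows that the scores $\nabla_\kappa\ln P_\kappa(A_i)$ are orthogonal in mean square. For a standard Gaussian vector $Y$, Jensen's inequality applied to $e^{\langle y,Y\rangle}$ gives $\|\E[Y\mid Y\in A]\|^2\le2\ln(1/\PP(Y\in A))$. Consequently,
\[
\E\|\nabla_\kappa\ln p_\kappa(\Pi)\|^2\le\frac{2m}\mu\,\E\sum_i\ln\frac1{P_\kappa(A_i)}=\frac{2m}\mu\,\E\ln\frac1{p_\kappa(\Pi)}\le m^2.
\]
Again $I(\kappa;\Pi)\le m$.

Let $p$ be the marginal law of $\Pi$. The negative part of $\ln(p_\kappa(\Pi)/p(\Pi))$ has mean at most $1$. By Markov's inequality, the event
\[
\mathcal G=\{p_\kappa(\Pi)/p(\Pi)\le e^{10(m+1)}\}
\]
has probability at least $0.9$. In setting 1, a change of measure and (\ref{cap}) show that a given guess succeeds on $\mathcal G$ with probability at most $e^{10(m+1)}\rho^{m-1}\le e^{-m}$.

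In setting 2, consider a guess of device $i$. Under the reference law, draw $\Pi$ from $p$, draw $X_i$ from $P_0$ conditioned on $A_i$, and draw $\kappa$ independently. The likelihood ratio of the true law of $(\kappa,\Pi,X_i)$ to this law is
\[
\frac{p_\kappa(\Pi)}{p(\Pi)}\cdot\frac{dP_\kappa}{dP_0}(X_i)\cdot\frac{P_0(A_i)}{P_\kappa(A_i)}.
\]
Under the true law, the second factor has mean $e^{m/\mu}\le e^m$, and the third has mean $1$ by (\ref{paste}). Except with probability $2e^{-m}$, they are at most $e^{2m}$ and $e^m$, respectively. The guess therefore succeeds on $\mathcal G$ with probability at most
\[
2e^{-m}+e^{13m+10}\rho^{m-1}\le3e^{-m}.
\]
A union bound over the guesses proves the lemma in both settings.

\subsection{Proof of Theorem \ref{th:lower}: Number of rounds}
By translation, take $\theta_0=0$. The hypotheses allow us to assume $K\le dTV$ and $(dNT)^{10}e^{-m}\le10^{-3}$. Apply Lemma \ref{lem:sim} with $q=\lceil C\Lambda\rceil$, so that simulating up to $dV$ rounds costs at most $0.01$ in total variation. Let $b=C\Lambda^8\ge1$ bound the logarithm of the number of rectangles per round.

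\emph{1) Three families of instances.} The unscaled sample loss of device $i$ is $f^o$ with $o_v=\zeta_{i,v}+\xi_v$. The vectors $\zeta_{i,v}\sim\mathcal N(0,\bar MI/m)$ are drawn once, as part of the instance. The vectors $\xi_v\sim\mathcal N(0,\bar VI/m)$ are drawn anew for each sample. All are independent. For a small universal $c_0>0$, we use the following parameters, where $B$ will bound the time spent on a key from below.
\[
\begin{array}{c|c|c|c}
\text{Family}&\bar V&\bar M&B\\\hline
1&c_0V&0&m\bar V/(2N)\ \text{for ZO},\quad\bar V/N\ \text{for FO}\\
2&c_0V&0&\min\{\bar V,\sqrt{m\bar V/(2b)}\}\\
3&0&c_0M&m\bar M/(2b)
\end{array}
\]
Family 3 is used only when $\bar M\ge1$.

In the actual instance, replace $\xi_v$ by zero when $\|\xi_v\|>3\sqrt{\bar V}$. This keeps its mean zero. Call the instance \emph{admissible} if, for all $i$ and $v$,
\[
\|\zeta_{i,v}\|\le3\sqrt{\bar M},\qquad\Big\|\frac1N\sum_i\zeta_{i,v}\Big\|\le3\sqrt{\bar M/N}.
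\]
The last bound is at most $\rho/48$ for small $c_0$. A standard Gaussian vector in $\R^m$ has norm above $3\sqrt m$ with probability at most $e^{-2m}$. We will have $n\le T$. Thus, except with probability $0.01$, the instance is admissible and no sample of the run is truncated. We may therefore analyze Gaussian offsets.

For an admissible instance, Lemma \ref{lem:geo} bounds the Hessians of the device objectives by $\bar L=C(1+\sqrt{\bar M})$. Put $s=4\sqrt\epsilon/\rho$ and rescale the losses to
\[
f_i(\theta,\xi)=\frac{s^2\bar L}{L}\,f^{\zeta_i+\xi}\Big(\frac{L\theta}{s\bar L}\Big).
\]
Choose $n$ within a factor $2$ of $c_0T/\bar L$. This is possible because $T/\bar L\ge cT^{1/4}$ is large. Then $\|\nabla^2F_i\|\le L$, and the initial gap is at most $Cs^2\bar Ln/L\le\Delta$. Every sample has Lipschitz constant at most
\[
C\sqrt\epsilon\,\big(T^{0.23}+\sqrt{c_0V}\big)\le G,
\]
since $\sqrt V\ge T^{1/4}$, $c_0$ is small and $T$ is large.

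We work in the unscaled coordinates from now on. By Lemmas \ref{lem:geo} and \ref{lem:hide}, a point with $\|\nabla F\|^2<\epsilon$ has $(t,x)\in Z_v$ for every regular leaf $v$.

\emph{2) A run in stages.} Let $n'\ge n/2$ be the number of regular leaves. Define an auxiliary run with a pointer $v$ that starts at the first regular leaf. In each round, the devices first choose their query points. While one of these points satisfies $\|w-\kappa_v\|<\rho$, advance the pointer to the next regular leaf. Abort if none remains. Then answer all queries with the current $v$-oracle.

Until the pointer passes $v$, this run does not use $(u_y)_{y\ge v}$. By Lemma \ref{lem:hide}, the probability that some query or output falls in the current set $Z_v$ is at most
\[
(2N+1)(K+1)\cdot4ne^{-m}\le0.01.
\]
Suppose this does not happen and the run does not abort. By induction over the rounds, the auxiliary run then equals the true run, and none of its outputs is successful. It remains to bound the probability of an abort.

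\emph{3) Duration of a stage.} Call the stage of $v$ \emph{short} if the pointer passes $v$ after fewer than $B$ rounds have been answered by the $v$-oracle. We show that its conditional probability of being short is at most $0.12$.

Condition on the history when the pointer reaches $v$, on the randomness of the protocol, on the path, and on all keys and offsets of the other leaves. The key $\kappa_v$ and its offsets have not been used, so they retain their original law. Continue with the $v$-oracle for $B'=\lfloor B\rfloor$ rounds without moving the pointer. The stage can be short only if one of the first $2N(B'+1)$ query points has $\|w-\kappa_v\|<\rho$. We treat these points as guesses. If $B'=0$, the bound follows from (\ref{cap}), so assume $B'\ge1$.

In Family 1, condition also on the fading and the receiver noise, and pool all answers. Two values of one sample reveal at most two orthonormal linear measurements of $\kappa_v+\xi_v$. An FO answer reveals at most $m$ such measurements. The total is at most $m\bar V$, so setting 1 of Lemma \ref{lem:est} applies with $\mu=\bar V$.

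In Family 2, the answers of device $i$ are determined by its $B'$ vectors $\kappa_v+\xi_v$. Their deviations from their average $X_i$ are independent of $(\kappa_v,X_1,\ldots,X_N)$, so we condition on these deviations. Then $X_i$ has the law of setting 2 with $\mu=\bar V/B'\ge1$.

In Family 3, the answers of device $i$ are determined by $X_i=\kappa_v+\zeta_{i,v}$, and $\mu=\bar M\ge1$.

For Families 2 and 3, replace the channel by the map of Lemma \ref{lem:sim} and condition on its seeds. Each transmitted pair is now a function of $X_i$ and of the earlier outputs. By induction, $B'$ rounds partition the data into at most $e^{bB'}$ rectangles, on each of which all channel outputs are constant. The choice of $B$ ensures $bB'\le m\mu/2$. Thus setting 2 of Lemma \ref{lem:est} applies.

In every family, the probability of a short stage is at most $0.1+6N(B'+1)e^{-m}+0.01\le0.12$.

\emph{4) Adding the stages.} If $K\le n'B/2$, an abort requires at least $n'/2$ short stages. By Markov's inequality this has probability at most $0.24$. The probability that the instance is admissible and the protocol succeeds is therefore at most $0.26$. Since admissibility has probability at least $0.99$, some admissible instance has success probability below $1/2$.

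We have $n'\ge cT/(1+\sqrt{\bar M})$. The three families thus rule out, respectively,
\[
K\le cT\,\frac{\chi V}N,\qquad K\le cT\min\Big\{V,\frac{\sqrt{dV}}{\Lambda^4}\Big\},\qquad K\le cT\,\frac{d\sqrt M}{\Lambda^8},
\]
the last provided that $M\ge1/c_0$.

If $d\le V$, the second bound covers the middle term of (\ref{lower}). If $d>V$, that term is dominated by the last one. Finally, if $M<1/c_0$, then $N<1/c_0$, because $V$ is large. The last term of (\ref{lower}) is then at most a constant times the first term in the ZO case. In the FO case the hypotheses give $d\le V$, so it is at most a constant times the middle term. In all cases one family covers the largest term up to a constant, which proves the theorem.

\end{document}
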